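# The reconstruction–alignment trade-off is a Wasserstein barycenter problem, up to an optimal error

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain generalization (DG) methods often ask one encoder both to reconstruct its input and to align several domains. Nguyen, Lyu, Ishwar, Scheutz and Aeron showed that the least domain discrepancy $T(\gamma)$ at reconstruction loss $\gamma$ is non-increasing and convex. This paper determines the curve itself. For every family of domains, every decoder and every squared-metric distortion, $T$ agrees up to a horizontal shift with a curve defined by likelihood ratios and Wasserstein barycenters. With $N$ class-conditional laws and sub-Gaussian constant $\sigma$, the shift in $\sqrt\gamma$ is $O(\sigma\sqrt{N\log(2+L/\sigma)})$, where $L$ is the scale of the problem. This order is optimal, including the logarithm. The main step shows that a single encoder can transport $N$ laws to a common target, each at nearly its own optimal transport cost.

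## 1 Introduction

Domain generalization seeks models that are trained on seen domains and remain accurate on an unseen one. A standard approach learns features whose joint law with the label is the same in all domains. Since alignment can destroy information, a reconstruction penalty is often added.

Nguyen et al. [1] describe the conflict between these goals by the reconstruction–alignment function $T(\gamma)$. Their Proposition 2 states that $T$ is non-increasing and convex. These properties also hold for the zero function, so they do not say how large the conflict is.

The difficulty in evaluating $T$ is that the encoder sees neither the domain nor the label. One map must therefore transport all class-conditional laws at once, even where they overlap.

The contributions are:

1. A two-sided description of the whole curve $T$, for each given family of domains, by a barycentric function $T_*$ **[Proposition 1]**.
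2. A simultaneous transport theorem with additive error. When the domains share a labeling function, it identifies the cost of exact alignment with a barycenter cost **[Proposition 2]**.
3. Examples showing that both error terms have the best possible order **[Proposition 3]**.

Section 2 reviews earlier work, and Sections 3 and 4 give the definitions. Section 5 states the results, Section 6 gives examples, and Section 7 concludes. The proofs are in the appendices.

## 2 Related work

The closest work is [1]. Lyu et al. [2] later proved the same two qualitative properties with classification risk in place of reconstruction loss. Barycenters and reconstruction loss appear together in the risk bound of [3]. Quantitative accuracy–invariance frontiers, for other objectives, are given by Zhao et al. [4] and Sadeghi et al. [5]. None of these works evaluates $T$.

When a predictor is told the group of each input, the cost of equalizing output laws is a Wasserstein barycenter problem [6, 7]. Without that information, Divol and Gaucher [8] describe fair regression for two groups by a different transport problem, and Rassouli and Gündüz [9] treat finite alphabets by linear programming. Wang and Zhang [10] develop the general theory of simultaneous transport. Proposition 2 bounds how much more such a transport costs than separate ones. Optimization over garblings of an experiment, which defines $T_*$, is standard in information design [11].

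Several tools have earlier sources:

- The spread constant is due to Alon, Boppana and Spencer [12].
- Lemma 1 adapts an idea of Gozlan, Roberto and Samson [13].
- Lemma 2 combines standard expander pruning with a Cheeger-type argument in the style of [14].
- Lemma 3 is related to variance estimates for Gaussian projections onto cones [15].
- Lemma 4 is a convexified relative of Gromov's waist inequality [16], with no curvature assumption.

## 3 Problem Formulation

### 3.1 Notations

The input space $(\mathcal X,d)$ is a Polish metric space, the representation space $\mathcal Z$ has measurable points, and there are $k$ labels. There are $S$ seen domains $p^{(1)},\dots,p^{(S)}$ and an unseen domain $p^{(u)}$. Every label has positive probability in every domain.

The $N=(S+1)k$ class-conditional input laws are called *components* and are denoted $P_1,\dots,P_N$. An encoder $f$ is a Markov kernel from $\mathcal X$ to $\mathcal Z$, and $P_if$ is its output law under $P_i$. A measurable decoder $\theta:\mathcal Z\to\mathcal X$ is fixed throughout. We write $W_2$ for the quadratic Wasserstein distance and $\|\cdot\|$ for the Frobenius norm of a matrix.

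### 3.2 Problem formulation

Fix weights $w_i\ge0$ summing to one. A component is *charged* if $w_i>0$. Charged components have finite second moments, and the others are arbitrary. Put

$$
R(f,\theta)=\sum_i w_i\,\mathbb E_{P_i}\,d(X,\theta(Z))^2,\qquad
K(f)=\frac1S\sum_{s=1}^S D\big(p^{(u)}(Y,Z)\,\|\,p^{(s)}(Y,Z)\big).
$$

Here $D$ is any divergence satisfying the data processing inequality. The object of study is

$$T(\gamma)=\inf\{K(f):R(f,\theta)\le\gamma\},\qquad \inf\emptyset=\infty .$$

The setting of [1], with distortion $d^2$, is the case $S=1$ with weight $p^{(u)}(y)$ on the unseen class $y$. Other weights also charge the seen domains. Since $d^{p/2}$ is a metric for $0<p\le2$, all distortions $d^p$ in this range are covered, including Hamming distortion.

By data processing, $K(f)\ge K_Y:=\frac1S\sum_sD(p^{(u)}(Y)\|p^{(s)}(Y))$. Equality holds if $f$ is *exactly aligned*, meaning that components with the same label have the same output law.

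## 4 Preliminary

### 4.1 Measure of concentration

**Definition 1 (Spread).** For a law $P$ and an integer $M\ge1$, let

$$s_P(M)^2=\sup\ \mathbb E_P\max_{t\le M}\,(u_t-\mathbb E_Pu_t)^2,$$

where the supremum is over 1-Lipschitz functions $u_1,\dots,u_M$. Let $s(M)$ be the largest value of $s_{P_i}(M)$ over charged components.

The number $s_P(1)^2$ is the spread constant, and $s_P(M)\le\sqrt M\,s_P(1)$. Call $P$ *$\sigma$-sub-Gaussian* if $\mathbb E e^{\lambda(u-\mathbb Eu)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$ and all 1-Lipschitz $u$. A union bound then gives

$$s_P(M)^2\le2\sigma^2(1+\log 2M).\tag{1}$$

For a Gaussian law in any dimension, one may take $\sigma^2$ to be the largest covariance eigenvalue.

Only the spread within a component is measured. Different components may be far apart, and we put

$$\Lambda=\max\{W_2(P_i,P_j):i,j\text{ charged}\}.$$

### 4.2 Measure of barycentric loss

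**Definition 2 (Barycenter cost).** For a nonnegative vector $a$ indexed by the charged components, let

$$B(a)=\inf_Q\sum_i a_iW_2^2(P_i,Q),$$

where $Q$ ranges over laws with finite second moment on the closure of $\theta(\mathcal Z)$.

The function $B$ is homogeneous and coordinatewise non-decreasing. By density, the infimum may be restricted to laws $\theta_\#Q$ with $Q$ finitely supported on $\mathcal Z$.

**Definition 3 (Barycentric alignment function).** A *message encoder* is a kernel $g$ from $\mathcal X$ to any finite set. Define $K(g)$ as above, with the message in place of $Z$, and put

$$R_*(g)=\sum_t B\big((w_i\,P_ig(t))_i\big),\qquad T_*(\gamma)=\inf\{K(g):R_*(g)\le\gamma\}.$$

Both $K(g)$ and $R_*(g)$ depend only on the numbers $P_ig(t)$. Hence $g$ may be taken to depend only on the likelihood vector $(dP_i/d\sum_jP_j)_i$. So $T_*$ is a problem on a simplex of dimension $N-1$, and the input geometry and the decoder enter only through $B$.

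## 5 Main results

**Proposition 1 (Main result).** *Let $\rho\ge0$, $0<\delta\le\frac12$, $M=\lfloor(e+e/\delta)^N\rfloor$, and*

$$\Delta=100\sqrt N\,s(1)+4s(M)+\sqrt\delta\,(\rho+\Lambda).$$

*Then for every $\rho'>\rho+\Delta$,*

$$T(\rho'^2)\le T_*(\rho^2)\qquad\text{and}\qquad T_*(\rho'^2)\le T(\rho^2).$$

*If the charged components are $\sigma$-sub-Gaussian with $\sigma>0$, then $\delta$ can be chosen so that, with a universal constant $C$,*

$$\Delta\le C\sigma\sqrt{N\log\Big(2+\frac{\rho+\Lambda}{\sigma}\Big)}.\tag{2}$$

*If all components are atomless, the same holds when $T$ is restricted to deterministic encoders.*

*Proof.* See Appendix B. ∎

There is no error in the discrepancy coordinate, so the comparison remains valid down to $K=K_Y$. The error in (2) depends on the input dimension and the separation of the classes only through $\sigma$ and the logarithm.

Transport to a common law needs no logarithm and no tail assumption beyond the spread.

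**Proposition 2 (Main result).**

*(a) Let $P_1,\dots,P_N$ be any laws on $\mathcal X$, and let $Q$ be a finitely supported law on $\mathcal Z$. There is one encoder $f$ with $P_if=Q$ for all $i$ such that, for every $P_i$ with finite second moment,*

$$W_2(P_i,\theta_\#Q)\le\big(\mathbb E_{P_i}d(X,\theta(Z))^2\big)^{1/2}\le W_2(P_i,\theta_\#Q)+100\sqrt N\,s_{P_i}(1).$$

*(b) Suppose the label is the same function of the input in all domains. Let $\gamma_0$ be the infimum of $R(f,\theta)$ over exactly aligned encoders. Let $\gamma_*=\sum_yB(w^y)$, where $w^y$ keeps only the weights of components with label $y$. Then*

$$\sqrt{\gamma_*}\le\sqrt{\gamma_0}\le\sqrt{\gamma_*}+100\sqrt{S+1}\,s(1).$$

*Proof.* See Appendix C. ∎

The quantity $\gamma_*$ is the cost of alignment for an encoder that is told the domain. Part (b) thus bounds the value of that knowledge, independently of the number of labels and of the distances between domains.

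**Proposition 3.** *The following examples exist in Euclidean space, with only the unseen domain charged.*

*(a) Let $D$ be total variation or Kullback–Leibler divergence. For every $n\ge1$ there are instances with $S=1$, $N=4n+2$, $\sigma=1$ and arbitrarily large $\Lambda$, and numbers $\rho<\rho'$, such that $T(\rho^2)=0<T_*(\rho'^2)$ and*

$$\rho'-\rho\ge c\sqrt{N\log(2+\rho+\Lambda)},$$

*where $c>0$ is universal.*

*(b) For every $S$ there is an instance of Proposition 2(b) with $s(1)=1$, $\gamma_*=0$ and $\gamma_0\ge S/2$.*

*Proof.* See Appendix D. ∎

## 6 Examples

Take the setting of [1] with binary labels, squared Euclidean distortion and a surjective decoder.

**Example 6.1 (Reconstruction reduces to classification).** The triangle inequality and displacement interpolation give $B(a_0,a_1)=\Lambda^2a_0a_1/(a_0+a_1)$. If $U$ denotes the message, then

$$R_*(g)=\Lambda^2\,\mathbb E^{(u)}\operatorname{Var}(Y\mid U).$$

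Up to the shift $\Delta$, the trade-off of [1] is therefore a risk–discrepancy trade-off of the kind studied in [2]. The risk is the optimal squared prediction error of the label, multiplied by $\Lambda^2$.

**Example 6.2 (Reversed labels).** Suppose also that the labels are uniform, the seen domain swaps the two classes, and $D$ is Kullback–Leibler divergence. With $r(U)=2p^{(u)}(Y=1\mid U)-1$,

$$K(g)=\mathbb E[2r\operatorname{artanh}r],\qquad R_*(g)=\tfrac14\Lambda^2(1-\mathbb Er^2).$$

The function $2r\operatorname{artanh}r$ is increasing and convex in $r^2$. For $\gamma\le\Lambda^2/4$, Jensen's inequality gives

$$T_*(\gamma)\ge2r_\gamma\operatorname{artanh}r_\gamma,\qquad r_\gamma=\sqrt{1-4\gamma/\Lambda^2}.$$

Equality holds whenever some test errs with probability at most $(1-r_\gamma)/2$ on each class. Indeed, that test can be randomized so that both errors equal this value.

## 7 Conclusions

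The reconstruction–alignment function is determined by likelihood ratios and barycenter costs, up to a shift whose order is optimal for sub-Gaussian components. This replaces the qualitative statement of [1] by an estimate of the whole curve for each instance.

The results concern squared-metric distortions and population laws. Like the definition of $T$ in [1], they allow the encoder to depend on the unseen law. The constants are not optimized, and no efficient learning algorithm is claimed.

## Appendix A. Enforcing mean constraints at every input

The goal is Lemma 4. It says that $N$ constraints which an encoder satisfies on average can be enforced at every input, at small extra cost. Throughout, $P$ has finite second moment and $V=s_P(1)^2$.

**Lemma 1.** *If laws $P'_t$ and weights $\beta_t>0$ satisfy $\sum_{t\le M}\beta_tP'_t\le P$, then $\sum_t\beta_tW_2^2(P'_t,P)\le7s_P(M)^2$.*

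*Proof.* By Kantorovich duality, $W_2^2(P'_t,P)$ is the supremum of $\mathbb E_{P'_t}\phi-\mathbb E_P\psi$ over bounded continuous functions with $\phi(x')-\psi(x)\le d(x,x')^2$. Fix such a pair for each $t$. Let $a$ be a $P'_t$-median of $\phi$ and $b$ a $P$-median of $\psi$. Since

$$\mathbb E_{P'_t}\min(\phi,b)\le\tfrac{a+b}2\le\mathbb E_P\max(\psi,a),$$

we have

$$\mathbb E_{P'_t}\phi-\mathbb E_P\psi\le\mathbb E_{P'_t}(\phi-b)_++\mathbb E_P(a-\psi)_+\le\mathbb E_{P'_t}u_t^2+\mathbb E_P\tilde u_t^2,$$

where $u_t=d(\cdot,\{\psi\le b\})$ and $\tilde u_t=d(\cdot,\{\phi\ge a\})$.

The function $u_t$ vanishes with $P$-probability at least $\frac12$, so $\mathbb E_Pu_t\le\sqrt V$. Hence

$$\sum_t\beta_t\mathbb E_{P'_t}u_t^2\le\mathbb E_P\max_tu_t^2\le4s_P(M)^2.$$

The function $\tilde u_t$ vanishes with $P'_t$-probability at least $\frac12$, so

$$\mathbb E_P\tilde u_t^2\le V+(\mathbb E_P\tilde u_t)^2\le V+2\,\mathbb E_{P'_t}(\tilde u_t-\mathbb E_P\tilde u_t)^2.$$

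These terms have weighted sum at most $3s_P(M)^2$. ∎

**Lemma 2.** *If $V>0$, there is a set $A$ with $P(A)\ge0.9$ such that $\mu=P(\cdot\mid A)$ has the following property. Suppose $\psi$ is measurable, $0\le r\in L^2(\mu)$, and*

$$\psi(x')\le\psi(x)+2r(x)d(x,x')+d(x,x')^2$$

*for $\mu$-almost all $x$ and all $x'$. Then $\operatorname{Var}_\mu\psi\le3600V(6V+\mathbb E_\mu r^2)$.*

*Proof.* Put $h=\sqrt{12V}$ and $U^h=\{x:d(x,U)<h\}$. Call a Borel set $U$ *slow* if $P(U^h)\le\frac32P(U)$.

No slow set has measure $a\in[0.1,0.6]$. Otherwise the variance of $\min(d(\cdot,U),h)$ would be at least

$$h^2\Big(\frac1a+\frac1{1-3a/2}\Big)^{-1}>\frac{h^2}{12}=V.$$

The strict inequality holds because the sum in parentheses is convex in $a$ and is below $12$ at both endpoints.

Increasing countable unions of slow sets are slow. By exhaustion, there is a slow $U$ with $P(U)\le0.1$ that has no slow superset with measure in $(P(U),0.1]$. Let $A=U^c$. If $E\subset A$ and $0<\mu(E)\le\frac12$, then $P(U\cup E)\le0.6$, so $U\cup E$ is not slow. Thus $P(E^h\setminus U^h)>\frac32P(E)$, and

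$$\mu(E^h)\ge\tfrac32\mu(E).\tag{3}$$

Normalize $\psi$ to have $\mu$-median zero, and put $\omega=2rh+h^2$. For $l\ge0$, apply (3) to $\{\psi>l\}$ and to $\{\psi+\omega<-l\}$, intersected with $A$ and with the exceptional null set removed. This gives

$$\mu(\psi+\omega>l)\ge\tfrac32\mu(\psi>l),\qquad\mu(\psi<-l)\ge\tfrac32\mu(\psi+\omega<-l).$$

Integrate against $2l\,dl$ over a bounded interval $[0,l_0]$, use Minkowski's inequality, and let $l_0\to\infty$. The result is

$$\|\psi_+\|_2\le\frac{\|\omega\|_2}{\sqrt{3/2}-1},\qquad\|\psi_-\|_2\le\frac{\sqrt{3/2}\,\|\omega\|_2}{\sqrt{3/2}-1}.$$

So $\operatorname{Var}_\mu\psi\le50\,\mathbb E_\mu\omega^2$. Finally, $\omega^2\le6h^2(r^2+h^2/2)$. ∎

Let $X\sim\mu$ and $\xi\sim\mathcal N(0,I_N)$ be independent. Let $\mathcal S$ be the set of $\mathbb R^N$-valued functions $\zeta(X,\xi)$ with $\mathbb E\zeta=0$ and $\mathbb E\zeta\zeta^\top=I$.

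**Lemma 3.** *Let $\zeta\in\mathcal S$, and suppose $\Gamma=\mathbb E\zeta\xi^\top$ is symmetric positive semidefinite. Let $G_x$ be differentiable convex functions on $\mathbb R^N$, measurable in $x$, with $\xi=\Gamma\zeta+\nabla G_X(\zeta)$ almost surely. Put*

$$\varphi_x(\xi)=\sup_u\{\xi\cdot u-\tfrac12u^\top\Gamma u-G_x(u)\}.$$

*Then $\mathbb E_\xi\operatorname{Var}_X\varphi_X(\xi)\ge\frac12(N-\|\Gamma\|^2)$.*

*Proof.* The supremum is almost surely attained at $\zeta$. So for almost every $x$ the convex function $\varphi_x$ is finite everywhere, and $\zeta=\nabla\varphi_x(\xi)$ almost everywhere. Write $\zeta'=\zeta(x,\xi')$. Monotonicity of $\nabla G_x$ gives

$$(\zeta-\zeta')\cdot(\xi-\xi')\ge(\zeta-\zeta')^\top\Gamma(\zeta-\zeta').\tag{4}$$

Let $e$ be a unit vector in $\ker\Gamma$. On lines parallel to $e$, the function $e\cdot\zeta$ is non-decreasing in $e\cdot\xi$. Since $\mathbb E(e\cdot\zeta)(e\cdot\xi)=0$, it is constant on almost every such line. If a convex function is affine on a line, all its subgradients have the same component along that line. Thus $\zeta-\zeta'\in\operatorname{range}\Gamma$.

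By (4), $\nabla\varphi_x$ is therefore Lipschitz. Its Jacobian $H\succeq0$ has range in $\operatorname{range}\Gamma$ and satisfies $H\Gamma H\preceq H$. Hence $H\preceq\Gamma^+$, the pseudoinverse. Gaussian integration by parts gives $\mathbb EH=\Gamma$, so

$$\mathbb E\|H\|^2\le\mathbb E\operatorname{tr}(\Gamma^+H)\le N=\mathbb E|\zeta|^2.\tag{5}$$

Expand $\zeta(x,\cdot)$ in Hermite polynomials. Let $m_j$ be the squared norm of its part of degree $j$, averaged over $x$. Then (5) reads $\sum_jjm_j\le\sum_jm_j=N$. So $\sum_{j\ge2}m_j\le m_0$, and $N\le2m_0+m_1$.

Put $b_x=\mathbb E_\xi\zeta$ and $A_x=\mathbb E_\xi H$, whose means over $x$ are $0$ and $\Gamma$. The last inequality becomes

$$N-\|\Gamma\|^2\le2\,\mathbb E|b_X|^2+\mathbb E\|A_X-\Gamma\|^2.$$

The parts of $\varphi_x$ of degrees one and two are $b_x\cdot\xi$ and $\frac12(\xi^\top A_x\xi-\operatorname{tr}A_x)$. For an independent copy $X'$ of $X$, Bessel's inequality gives

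$$\mathbb E_\xi\operatorname{Var}_X\varphi_X=\tfrac12\mathbb E(\varphi_X-\varphi_{X'})^2\ge\mathbb E|b_X|^2+\tfrac12\mathbb E\|A_X-\Gamma\|^2.$$

The two displays prove the lemma. ∎

**Lemma 4.** *Let $Q$ be a law on a finite set $\mathcal Z_0\subset\mathcal Z$, let $v:\mathcal Z_0\to\mathbb R^N$, and put $c=\sum_zQ(z)v(z)$. Define*

$$F(x)=\min\Big\{\sum_zq(z)\,d(x,\theta(z))^2:\ q\text{ a law on }\mathcal Z_0,\ \sum_zq(z)v(z)=c\Big\}.$$

*Then $\sqrt F$ is 1-Lipschitz, and every $P$ with finite second moment satisfies*

$$(\mathbb E_PF)^{1/2}\le W_2(P,\theta_\#Q)+100\sqrt N\,s_P(1).$$

*Proof.* The Lipschitz property follows from Minkowski's inequality. If $V=0$, then $P$ is a point mass and $q=Q$ suffices. Otherwise take $A$ and $\mu$ from Lemma 2.

*Step 1: smoothing.* For $\eta>0$ and $u\in\mathbb R^N$, let

$$F_\eta(x,u)=\min_q\Big\{\sum_zq(z)\,d(x,\theta(z))^2+\frac1\eta\Big|u-\sum_zq(z)v(z)\Big|^2\Big\}.$$

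This is a Moreau envelope in $u$. It is convex and continuously differentiable in $u$, and its gradient has linear growth uniformly in $x$. It is at least $\operatorname{dist}(u,\operatorname{conv}v(\mathcal Z_0))^2/\eta$. Also, $\sqrt{F_\eta}$ is 1-Lipschitz in $x$, and $F_\eta(x,c)\uparrow F(x)$ as $\eta\downarrow0$.

*Step 2: a variational problem.* Put $\lambda=61\sqrt V$. Over $N\times N$ matrices $L$ and $\zeta\in\mathcal S$, minimize

$$J(L,\zeta)=\big(6V+\mathbb EF_\eta(X,c+L\zeta)\big)^{1/2}+\lambda\|\zeta-\xi\|_2.$$

On $\mathcal S$ we have $\|\zeta-\xi\|_2^2=2(N-\mathbb E\,\zeta\cdot\xi)$.

Since the underlying $L^2$ space is infinite-dimensional, any centered vector with covariance $\Sigma$ equals $\Sigma^{1/2}\tilde\zeta$ for some $\tilde\zeta\in\mathcal S$. For a suitable orthogonal matrix $O$, the number $\mathbb E\,O\tilde\zeta\cdot\xi$ equals the nuclear norm of $\mathbb E\tilde\zeta\xi^\top$, and so is nonnegative.

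Let $q_0(z\mid x)$ be an optimal transport kernel from $\mu$ to $Q$. Apply the preceding observation to the centered vector $\sum_zq_0(z\mid X)v(z)-c$. This gives

$$\inf J\le W_2(\mu,\theta_\#Q)+\sqrt{6V}+\lambda\sqrt{2N}.\tag{6}$$

The infimum is attained. Along a minimizing sequence $L_n$ is bounded, because $\mathbb E|L_n\zeta_n|^2=\|L_n\|^2$. Pass to a subsequence with $L_n\to L$ and $\zeta_n\to\zeta$ weakly. The limit $\zeta$ is centered with covariance $\Sigma\preceq I$. The first term of $J$ is weakly lower semicontinuous in $L_n\zeta_n$, and $\mathbb E\,\zeta_n\cdot\xi\to\mathbb E\,\zeta\cdot\xi$.

Write $\zeta=\Sigma^{1/2}\tilde\zeta$ and choose $O$ as above. Since $\Sigma\preceq I$, we have $\mathbb E\,O\tilde\zeta\cdot\xi\ge\mathbb E\,\zeta\cdot\xi$. Hence $(L\Sigma^{1/2}O^\top,O\tilde\zeta)$ is a minimizer.

*Step 3: every minimizer has $\zeta=\xi$.* Let $(L,\zeta)$ be a minimizer, and suppose $\epsilon=\|\zeta-\xi\|_2>0$. Comparison with $(LO^\top,O\zeta)$ for all orthogonal $O$ shows that $\Gamma=\mathbb E\zeta\xi^\top$ is symmetric positive semidefinite. Its eigenvalues are at most one by Cauchy–Schwarz. Thus

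$$N-\|\Gamma\|^2\ge N-\operatorname{tr}\Gamma=\epsilon^2/2.\tag{7}$$

Let $a>0$ be the first term of $J$. Put $\beta=2a\lambda/\epsilon$ and $p=\nabla_uF_\eta(X,c+L\zeta)$. Stationarity in $L$ gives $\mathbb Ep\zeta^\top=0$.

Let $\chi\in L^2$ satisfy $\mathbb E\chi=0$ and $\mathbb E\chi\zeta^\top=0$. The curve

$$t\mapsto(I+t^2\mathbb E\chi\chi^\top)^{-1/2}(\zeta+t\chi)$$

lies in $\mathcal S$ and has derivative $\chi$ at zero. Stationarity along it gives $\mathbb E[(L^\top p/\beta-\xi)\cdot\chi]=0$. Therefore $L^\top p/\beta-\xi=b+E\zeta$ for a constant vector $b$ and a constant matrix $E$. Multiplying by $\zeta^\top$ and averaging gives $E=-\Gamma$.

Lemma 3 now applies with $G_x(u)=F_\eta(x,c+Lu)/\beta-b\cdot u$. Together with (7), it yields

$$\mathbb E_\xi\operatorname{Var}_X\varphi_X\ge\epsilon^2/4.$$

For an upper bound, note that $G_x-G_{x'}$ is a bounded function for each pair $x,x'$, so $\varphi_x$ is finite for every $x$. Fix $\xi$, and use the maximizer $\zeta(x,\xi)$ as a competitor in $\varphi_{x'}(\xi)$. Since $\sqrt{F_\eta}$ is 1-Lipschitz, for almost every $\xi$ the hypothesis of Lemma 2 holds with

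$$\psi(x)=-\beta\varphi_x(\xi),\qquad r(x)^2=F_\eta(x,c+L\zeta(x,\xi)).$$

Averaging its conclusion over $\xi$ gives

$$\mathbb E_\xi\operatorname{Var}_X\varphi_X\le\frac{3600Va^2}{\beta^2}=\frac{900V\epsilon^2}{\lambda^2}<\frac{\epsilon^2}4.$$

This is a contradiction.

*Step 4: conclusion.* Now $\zeta=\xi$ is independent of $X$, so Jensen's inequality gives $\min J\ge(\mathbb E_\mu F_\eta(X,c))^{1/2}$. Letting $\eta\downarrow0$ in (6),

$$(\mathbb E_\mu F)^{1/2}\le W_2(\mu,\theta_\#Q)+89\sqrt{NV}.$$

Since $0.9\mu\le P$, Lemma 1 gives $W_2(\mu,P)\le3\sqrt V$. The same domination gives $|\mathbb E_\mu\sqrt F-\mathbb E_P\sqrt F|\le2\sqrt V$. Finally, $(\mathbb E_PF)^{1/2}\le\mathbb E_P\sqrt F+\sqrt V$. Adding these errors proves the lemma. ∎

## Appendix B. Proof of Proposition 1

The next lemma turns a message encoder into an encoder for $\theta$.

**Lemma 5.** *Let $g$ have at most $M$ messages, and let $Q_t$ be a finitely supported law on $\mathcal Z$ for each message $t$. There is an encoder $f$ with finite range such that $P_if=\sum_tP_ig(t)Q_t$ for all $i$ and, for every $P_i$ with finite second moment,*

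$$\big(\mathbb E_{P_i}d(X,\theta(Z))^2\big)^{1/2}\le\Big(\sum_tP_ig(t)\,W_2^2(P_i,\theta_\#Q_t)\Big)^{1/2}+100\sqrt N\,s_{P_i}(1)+s_{P_i}(M).\tag{8}$$

*The last term may be omitted when $M=1$.*

*Proof.* Consider families $q=(q_t)$ of kernels from $\mathcal X$ to $\operatorname{supp}Q_t$. Each family defines an encoder that draws $t\sim g(\cdot\mid x)$ and then $z\sim q_t(\cdot\mid x)$.

Let $\mathcal Q$ be the set of families satisfying all the bounds (8). The losses are linear and weak-* continuous in $q$. So $\mathcal Q$ is convex and weak-* compact in a finite power of $L^\infty(\sum_iP_i)$. Define the continuous affine map

$$\mathcal R(q)_{t,z,i}=\int g(t\mid x)\big(q_t(z\mid x)-Q_t(z)\big)\,dP_i(x).$$

It suffices to show that the compact convex set $\mathcal R(\mathcal Q)$ contains zero.

Take any array $v=(v_{t,z,i})$. For each $t$, apply Lemma 4 to $Q_t$ and the vectors $(v_{t,z,i})_i\in\mathbb R^N$, obtaining a function $F_t$. Let $q_t(\cdot\mid x)$ attain $F_t(x)$. The feasible polytope does not depend on $x$, so choosing its first optimal vertex is measurable.

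Given $x$ and $t$, the expected loss is $u_t(x)^2$, where $u_t=\sqrt{F_t}$ is 1-Lipschitz. We have

$$u_t(x)\le\mathbb E_{P_i}u_t+\max_{t'}|u_{t'}(x)-\mathbb E_{P_i}u_{t'}|.$$

Lemma 4 and Minkowski's inequality now give (8) for all relevant $i$ at once. For $M=1$, Lemma 4 gives the stronger bound directly. Thus $q\in\mathcal Q$.

Moreover, $\sum_z(q_t(z\mid x)-Q_t(z))v_{t,z,i}=0$ for all $x,t,i$, so $\langle v,\mathcal R(q)\rangle=0$. Hence no linear functional strictly separates $\mathcal R(\mathcal Q)$ from zero. ∎

Next we bound the number of messages. Let $h$ be a kernel from $\mathcal X$ to any measurable space, and let $\bar Q=\sum_iw_iP_ih$. Define the posterior and its rounding by

$$a_i(z)=w_i\frac{d(P_ih)}{d\bar Q}(z),\qquad\alpha_i(z)=\frac\delta N\Big\lfloor\frac{Na_i(z)}\delta\Big\rfloor,$$

using a version of $a$ that is a probability vector everywhere. Let $\hat h$ be the message encoder that applies $h$ and outputs $\alpha(Z)$.

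**Lemma 6.** *The encoder $\hat h$ has at most $M=\lfloor(e+e/\delta)^N\rfloor$ messages, $K(\hat h)\le K(h)$, and*

$$R_*(\hat h)^{1/2}\le(1+\delta)\big(\mathbb E_{\bar Q}B(\alpha)\big)^{1/2}+\sqrt\delta\,\Lambda.$$

*Proof.* There are at most $\binom{N+\lfloor N/\delta\rfloor}{N}\le M$ messages. The bound on $K$ is data processing.

Fix a message $\alpha$ of positive $\bar Q$-probability, and put $\bar a=\mathbb E_{\bar Q}[a\mid\alpha]$. Then $\bar a\ge\alpha$ and $\epsilon:=1-\sum_i\alpha_i\le\delta$. For any competitor $Q$ in Definition 2, put $W_i=W_2(P_i,Q)$ and $b^2=\sum_i\alpha_iW_i^2/(1-\epsilon)$. The triangle inequality gives $\max_iW_i\le b+\Lambda$, so

$$\sum_i\bar a_iW_i^2\le(1-\epsilon)b^2+\epsilon(b+\Lambda)^2\le(b+\sqrt\delta\,\Lambda)^2.$$

Since $(1-\delta)^{-1/2}\le1+\delta$, it follows that $\sqrt{B(\bar a)}\le(1+\delta)\sqrt{B(\alpha)}+\sqrt\delta\,\Lambda$. By homogeneity, $R_*(\hat h)=\mathbb E_{\bar Q}B(\bar a)$. Minkowski's inequality finishes the proof. ∎

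*First inequality of Proposition 1.* Let $R_*(g)\le\rho^2$, and apply Lemma 6 to $g$. Monotonicity of $B$ gives $\mathbb EB(\alpha)\le\mathbb EB(a)=R_*(g)$. Hence

$$R_*(\hat g)^{1/2}\le\rho+\sqrt\delta(\rho+\Lambda).$$

For each message of $\hat g$, choose a finitely supported $Q_t$ that nearly attains its barycenter cost, and apply Lemma 5. In every domain, the law of $(Y,Z)$ is obtained from that of $(Y,t)$ by the same channel $t\mapsto Q_t$. Therefore $K(f)\le K(\hat g)\le K(g)$.

Taking the $w$-weighted $\ell^2$ norm of (8) gives

$$R(f,\theta)^{1/2}\le R_*(\hat g)^{1/2}+100\sqrt N\,s(1)+s(M)+\epsilon',$$

with $\epsilon'>0$ as small as desired. For small $\epsilon'$ this is below $\rho'$. Taking the infimum over $g$ proves the claim.

*Second inequality.* Let $R(f,\theta)\le\rho^2$, and apply Lemma 6 to $f$. For a message $\alpha$ of $\bar Q$-probability $\pi_\alpha>0$, let $Q_\alpha$ be $\bar Q$ conditioned on that message.

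If $\alpha_i>0$, multiply the joint law of $(X,Z)$ under $P_i$ by the factor

$$\mathbf 1\{\alpha(Z)=\alpha\}\,\alpha_i/a_i(Z)\le1.$$

The resulting measure has mass $\beta_{i,\alpha}=\alpha_i\pi_\alpha/w_i$, and its normalized $Z$-marginal is $Q_\alpha$. Call its normalized $X$-marginal $P_{i,\alpha}$. Distinct messages correspond to disjoint events, so

$$\sum_\alpha\beta_{i,\alpha}P_{i,\alpha}\le P_i,\qquad\sum_{i,\alpha}w_i\beta_{i,\alpha}W_2^2(P_{i,\alpha},\theta_\#Q_\alpha)\le\rho^2.$$

The triangle inequality, Minkowski's inequality and Lemma 1 give

$$\big(\mathbb EB(\alpha)\big)^{1/2}\le\Big(\sum_{i,\alpha}w_i\beta_{i,\alpha}W_2^2(P_i,\theta_\#Q_\alpha)\Big)^{1/2}\le\rho+\sqrt7\,s(M).$$

Since $\frac32\sqrt7<4$, Lemma 6 yields $R_*(\hat f)^{1/2}\le\rho+\Delta$ and $K(\hat f)\le K(f)$. Taking the infimum over $f$ proves the claim.

*Remaining assertions.* For (2), take $\delta=(2+(\rho+\Lambda)/\sigma)^{-2}$ and use (1).

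The Dvoretzky–Wald–Wolfowitz theorem [17] states the following. Given finitely many finite atomless measures and a kernel to a finite set, some measurable map has the same image measures as the kernel. Apply it to the measures $P_i$ and, for charged $i$ and $z$ in the range of $f$, to $d(\cdot,\theta(z))^2P_i$. This makes the encoder of Lemma 5 deterministic without changing $K$ or $R$. The second inequality already covers deterministic encoders. ∎

## Appendix C. Proof of Proposition 2

(a) The proof of Lemma 5 uses no label structure, so it applies to any $N$ laws. Take $M=1$. The lower bound holds because $(X,\theta(Z))$ is a coupling of $P_i$ and $\theta_\#Q$.

(b) An exactly aligned encoder sends all components with label $y$ to one law. Their weighted loss is at least $B(w^y)$, so $\gamma_0\ge\gamma_*$.

Conversely, for each $y$ choose a finitely supported $Q_y$ that nearly attains $B(w^y)$. Apply (a) to the $S+1$ components with label $y$, obtaining an encoder $f_y$. The encoder that computes $y$ from $x$ and then applies $f_y$ is exactly aligned. Minkowski's inequality bounds its root loss by $\sqrt{\gamma_*}+100\sqrt{S+1}\,s(1)$ plus an arbitrarily small term. ∎

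## Appendix D. Proof of Proposition 3

(a) *Construction.* Let $q\ge n$ be an integer larger than a suitable universal constant, and put $L=n^3q^3$. Let $\mathcal A$ consist of $q$ equally spaced points from $-1$ to $1$. Take

$$\mathcal Z=\mathcal A^n,\qquad\mathcal X=\mathbb R^{n\times\mathcal A}\times\mathbb R^n,\qquad\theta(z)=\Big(Le_z,\frac{Lz}{2n}\Big).$$

Here $e_z$ is the unit vector with entries $n^{-1/2}$ at the positions $(j,z_j)$.

Let $G$ be standard Gaussian in $\mathbb R^{n\times\mathcal A}$, and let $\mu$ be the law of $(G,0)$. Put $t_j=\arg\max_aG_{j,a}$. Each $t_j$ is uniform on $\mathcal A$ and has mean zero.

In both domains, label $0$ has probability $\frac12$ and input law $\mu$. The other $2n$ labels $(j,\pm)$ each have probability $1/(4n)$. The seen law of label $(j,\pm)$ is $(1\pm t_j)\mu$. Its unseen law is the point mass at $(0,\pm Lb_j)$, where $b_j$ is the $j$th basis vector of $\mathbb R^n$. With the weights of [1], we have $\sigma=1$ and $\Lambda=2L$.

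*A cost identity.* Let $Z$ be jointly distributed with $t=(t_j)$. Suppose the point mass $(j,\pm)$ is sent to the law of $Z$ reweighted by $1\pm t_j$. Suppose the class $0$ is sent to the law of $Z$ through a coupling $(G',Z)$. Expanding the squares shows that the total weighted cost is

$$R_0+\frac{L^2}{4n^2}\mathbb E|Z-t|^2-L\,\mathbb E[G'\cdot e_Z],\tag{9}$$

where

$$R_0=\frac{nq+3L^2}2-\frac{L^2}{4n^2}\mathbb E|t|^2\in[L^2,2L^2].$$

*The function $T$.* Encode $(G,0)$ by $Z=t$, and randomize at the point masses as just described. This encoder has $K=0$. By (9) with $G'=G$, its loss is

$$\rho^2=R_0-L\sqrt n\,m_q.$$

Here $m_q$ is the expected maximum of $q$ independent standard normal variables, which has order $\sqrt{\log q}$.

*The function $T_*$.* Let $g$ be any message encoder, and let $\epsilon$ be the total variation distance between its two joint laws of label and message. Choose any laws $Q_u$ on $\mathcal Z$ as competitors in the barycenter costs. Let $U$ be the message produced from $(G,0)$, and draw $Z\sim Q_U$ independently of $G$ given $U$. Given $U$, couple $Z$ optimally with a standard Gaussian $G'$.

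The costs at the point masses are at most $4L^2$. Replacing their message laws by the corresponding seen message laws therefore changes the barycentric sum by at most $4L^2\epsilon$. After this replacement the sum equals (9).

Let $z^*(U)$ be a mode of $Q_U$, and put $p=\Pr(Z\ne z^*(U))$. Conditional independence gives $\Pr(Z\ne t)\ge p$, so $\mathbb E|Z-t|^2\ge4p/q^2$. Since $G'$ is independent of $U$, Cauchy–Schwarz gives

$$\mathbb E[G'\cdot e_Z]=\mathbb E[G'\cdot(e_Z-e_{z^*(U)})]\le2\sqrt{pnq}.$$

Hence the barycentric sum is at least

$$R_0+\frac{L^2p}{n^2q^2}-2L\sqrt{pnq}-4L^2\epsilon\ \ge\ R_0-n^3q^3-4L^2\epsilon.$$

Thus $R_*(g)\ge R_0-L-4L^2\epsilon$. Put $\rho'^2=R_0-2L$. Every $g$ with $R_*(g)\le\rho'^2$ has $\epsilon\ge1/(4L)$. So $T_*(\rho'^2)>0$, using Pinsker's inequality in the Kullback–Leibler case.

Finally, for a universal $c'>0$,

$$\rho'-\rho\ge\frac{\sqrt n\,m_q-2}{2\sqrt2}\ge c'\sqrt{n\log q}.$$

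Since $\rho+\Lambda\le4q^6$ and $N\le6n$, this proves (a).

(b) Take $k=1$, $\mathcal X=\mathcal Z=\mathbb R^S$, the identity decoder, and the unseen law $\mu=\mathcal N(0,I_S)$. Then $s(1)=1$ and $\gamma_*=0$. Let $\kappa$ denote clipping to $[-1,1]$, and let seen domain $j$ have law $(1+\kappa(x_j))\mu$.

Exact alignment forces $\mathbb E_\mu[\kappa(X_j)\mid Z]=0$ for every $j$. Therefore

$$R(f,\theta)\ge\sum_j\mathbb E\big(\kappa(X_j)-\kappa(Z_j)\big)^2\ge\sum_j\mathbb E\,\kappa(X_j)^2=S\Big(1-\sqrt{\tfrac{2}{\pi e}}\Big)\ge\frac S2.\qquad∎$$
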